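# Tail-Optimal Multinomial Logistic Bandits via Sketched Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multinomial logistic bandits with $K+1$ outcomes and $d$-dimensional actions when the learner keeps only a sketch of rank $O(m)$. The best known bound, due to He, Zhang, Yang and Zhang (2026), is $\tilde O(\Delta_T(Kd\ln\Delta_T+m)\sqrt T)$, where $\Delta_T$ grows linearly with the sketching error. We give an algorithm, SEF-MLogB, with regret $\tilde O(\Phi_T\sqrt T+\kappa\Phi_T^2)$. Here $\kappa$ is the usual curvature constant, $\Phi_T\le\min_{1\le k\le m}(k+\sqrt{\tau_k})$, and $\tau_k$ is the sum of all but the $k$ largest eigenvalues of the cumulative Hessian. The bound is dimension-free, and only the square root of the tail enters its leading term. A lower bound for $K=1$ shows that this dependence on $k$ and $\tau_k$ is optimal, even with unlimited memory. The algorithm uses $O(Kdm)$ space and amortized update time, and it can choose its own sketch size. Its leading regret term is then also at most $\tilde O(d\sqrt{KT})$ for time-varying action sets. With at most $N$ actions per round, a second decision rule removes $\kappa$ and has regret at most $\tilde O(\sqrt N\,T^{3/4})$ for every sketch size and every spectrum.

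## 1 Introduction

In a multinomial logistic bandit (MLogB) (Amani and Thrampoulidis, 2021), the learner is shown a set $\mathcal A_t\subset\mathbb R^d$ in round $t$. It plays $x_t\in\mathcal A_t$ and sees an outcome $y_t\in\{0,\dots,K\}$ with law
$$
\Pr[y_t=k]=\sigma_k(W_*x_t),\qquad \sigma_k(z)=\frac{e^{z_k}}{\sum_{i=0}^Ke^{z_i}},\qquad z_0=0 .
$$
The matrix $W_*\in\mathbb R^{K\times d}$ is unknown, and outcome $k$ pays a known reward $r_k$. With $f(z)=\sum_kr_k\sigma_k(z)$, performance is measured by
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=\max_{x\in\mathcal A_t}f(W_*x)-f(W_*x_t).
$$

Second-order algorithms such as OFUL-MLogB (Zhang and Sugiyama, 2023) store a $Kd\times Kd$ Hessian. EOFD-MLogB (He et al., 2026) replaces it by a frequent directions (FD) sketch of rank $m$. Its regret bound contains the factor $\Delta_T=1+\rho/\lambda$, where $\rho$ is the sketching error and $\lambda\gtrsim Kd$ is the regularizer. At the smallest admissible $\lambda$, the bound is at least of order $(m+\rho)\sqrt T$ up to logarithms. It is therefore vacuous once $\rho$ reaches $\sqrt T$. He et al. leave open how to select $m$ adaptively and how to control $\Delta_T$.

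We propose SEF-MLogB (**S**ketched **E**mpirical **F**isher), which sketches outer products of gradients in place of Hessians. It takes unconstrained Newton steps and restarts with a doubled regularizer when an observable potential reaches a budget. Every update has rank one. No projection or spectral norm is computed.

To state the guarantees, let $\Sigma_t=\nabla\sigma(W_*x_t)$ and
$$
H_t=\Sigma_t\otimes x_tx_t^\top,\qquad F_T=\sum_{t\le T}H_t,\qquad X_T=\sum_{t\le T}x_tx_t^\top,\qquad V_T=\sum_{t\le T}r^\top\Sigma_tr .
$$
Thus $F_T$ is the cumulative Hessian at $W_*$, $X_T$ is the design matrix, and $V_T$ is the total reward variance. For rewards in $[0,1]$ we have $V_T\le T/4$. Define
$$
\Lambda_T=\min_{1\le k\le m}\Big(k+\sqrt{\tau_k(F_T)}\Big),\qquad
\Phi_T=\min\Big\{\Lambda_T,\ \min_{1\le s\le m/K}\Big(s\sqrt K+\sqrt{\tau_s(X_T)}\Big)\Big\}. \tag{1}
$$
We prove four results.

- An optimistic rule has regret $\tilde O(\Phi_T\sqrt{V_T}+\kappa\Phi_T^2)$ (Theorem 2).
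- Without a cap on its size, the sketch grows only to rank $\tilde O(\Lambda_T)$, and $\Phi_T\le d\sqrt K$ (Corollary 1).
- If $|\mathcal A_t|\le N$, a randomized rule has regret $\tilde O(\sqrt{N\Lambda_TT})$ (Theorem 3).
- For $K=1$, the first rate is minimax optimal in the rank and the tail. So is the third when $N=2$ (Theorem 4).

**Notations.** For $A\succeq0$, $\tau_k(A)$ is the sum of all but its $k$ largest eigenvalues, and $\|x\|_A^2=x^\top Ax$. We write $w$ for the row-wise vectorization of $W$. Vectors $\zeta\in\mathbb R^K$ are extended by $\zeta_0=0$, and $e_0=0$. Then $\sigma=(\sigma_1,\dots,\sigma_K)$ and $\nabla\sigma$ are the mean and covariance of $e_y$. Minima in (1) are over integers, and an empty minimum is $\infty$. We put $L=\ln(12KT/\delta)$, where $\delta\in(0,1)$ is the failure probability. The symbol $\lesssim$ hides absolute constants. $\tilde O$ also hides powers of $L$ and of the norm bound $S$.

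## 2 Related Work

### 2.1 MLogB and EOFD-MLogB

For $K=1$, the optimal leading term is $\tilde\Theta(d\sqrt{T/\kappa_*})$, where $1/\kappa_*$ is the reward variance of the best action (Abeille et al., 2021). One-pass algorithms attain it (Zhang and Sugiyama, 2023; Zhang et al., 2025). Dimension-free versions are known for batch kernel estimators (Akhavan et al., 2025; Metelli et al., 2025).

For general $K$, OFUL-MLogB has leading term $\tilde O(Kd\sqrt T)$. Lee et al. (2024) obtain $\tilde O(d\sqrt{KT})$ with an intractable algorithm. Boudart et al. (2025) obtain a variance-dependent form of that rate efficiently. They use the full matrix, a fixed finite action set, and an exploration phase tuned with $\kappa$.

EOFD-MLogB is the closest work and the only sketched MLogB algorithm we know of. It uses $O(Kd(m+K))$ space, $O(Kd(m+K)^2)$ time per update, and $O(Kdm+K^2m+K^3)$ time per candidate action. Including the additive term in its proof, its regret bound is
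$$
\tilde O\big(G_T\sqrt T+\kappa\sqrt K\,G_T^2\big),\qquad G_T=\Delta_T(Kd\ln\Delta_T+m). \tag{2}
$$

### 2.2 Matrix Sketching and Frequent Directions

Kuzborskij et al. (2019) brought FD (Ghashami et al., 2016) to linear bandits. Chen et al. (2020) improved their bound to $\tilde O\big((\sqrt{m+d\ln(1+\rho)}+\sqrt\rho)\sqrt{mT}\big)$. That bound already has a square root of the error, but it also contains $\sqrt{mdT}$ once $\rho\ge1$. Wen et al. (2026) prevent linear regret by enlarging the sketch. Yang et al. (2026) do so at a fixed sketch size by clustering a fixed action set. Calandriello et al. (2019) adapt a randomized dictionary to the effective dimension in kernel bandits.

Several of our tools come from online learning. The estimator is the online Newton step of Hazan et al. (2007), sketched as by Luo et al. (2016). Wang et al. (2025) make its projections infrequent, whereas we omit them. Charging the discarded trace additively, as in Lemma 1(ii), follows the analysis of sketched MetaGrad (van Erven et al., 2021). Wintenberger (2021) analyzes the Newton step under exp-concavity in conditional expectation. We verify a condition of that kind through self-concordance (Bach, 2010).

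Our optimistic bonus is a variant of the second-order bonus of Amani and Thrampoulidis (2021) and Zhang and Sugiyama (2023). Our randomized rule is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), whose $\sqrt N\,T^{3/4}$ rate with gradient descent is classical.

## 3 Efficient Algorithms for MLogB

**Assumption 1.** Each $\mathcal A_t$ is a nonempty compact subset of the unit ball and may depend on the past. We have $\|W_*\|_F\le S$ for a known $S\ge1$, $r_0=0$, and $r\in[0,1]^K$.

Other bounds on actions and rewards reduce to these by scaling.

**Assumption 2.** $\nabla\sigma(W_*x)\succeq I/\kappa$ for all $t$ and $x\in\mathcal A_t$.

He et al. require this inequality on the whole parameter ball. We need it only at $W_*$ and only for the optimistic rule. The algorithm is not given $\kappa$.

### 3.1 Statistical and Computational Obstacles

**Multiplicative sketching error.** Comparing the sketch with the full matrix in the semidefinite order multiplies every confidence width by a power of $\Delta_T$. We follow the log-determinant of the sketch itself. Discarding a matrix $D$ then costs at most $\operatorname{tr}(D)/\lambda$.

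**Dimension in the radius.** The Gaussian mixture argument behind OFUL-MLogB and EOFD-MLogB needs $\lambda\gtrsim Kd$. We use a scalar supermartingale, so $\lambda$ need only dominate the observed potential. The same choice keeps the iterates bounded without a projection.

**Rank-$K$ updates.** Gradient outer products have rank one, but their usual analysis pays the inverse exp-concavity constant of the loss, which is exponential in $S$. After averaging over $y_t$, we show that a factor $O(S)$ suffices (Lemma 3). The averaged outer product also dominates the Hessian at $W_*$.

### 3.2 SEF-MLogB

#### 3.2.1 Sketch Maintenance via Buffered FD

The sketch consists of matrices $Y$ and $C$, with $Kd$ rows and at most $2\ell$ columns, such that
$$
Z=\lambda I+YY^\top,\qquad Z^{-1}=\lambda^{-1}I-CC^\top .
$$

> **Algorithm 1: inserting a vector $g$**
>
> 1. Let $u=g^\top Z^{-1}g$. Append $Z^{-1}g/\sqrt{1+u}$ to $C$, and then append $g$ to $Y$.
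> 2. If $Y$ has $2\ell$ columns, shrink it as follows.
>    - Compute $YY^\top=\sum_i\mu_iq_iq_i^\top$, with $\mu_1\ge\mu_2\ge\cdots$, by a thin SVD. Put $\mu_\ell=0$ if $\ell>Kd$.
>    - Let $\mu_i'=(\mu_i-\mu_\ell)_+$.
>    - Give $Y$ the columns $\sqrt{\mu_i'}\,q_i$ and $C$ the columns $\sqrt{\mu_i'/(\lambda(\lambda+\mu_i'))}\,q_i$, over all $i$ with $\mu'_i>0$.

Step 1 preserves the formula for $Z^{-1}$ by the Sherman–Morrison identity. Step 2 preserves it by diagonalization.

#### 3.2.2 Action Selection and Parameter Update

The algorithm runs in epochs. An epoch with budget $\gamma$ uses
$$
\lambda=700\gamma,\qquad \beta=2\lambda S^2,\qquad \ell=4\min\{m,\gamma\},\qquad\eta=10S. \tag{3}
$$
We write $\gamma_t$ and $\beta_t$ for the values in force in round $t$. One of the following two rules is used throughout.

**Rule O (optimism).** Let $h_t(x)=\max_{1\le k\le K}\|e_k\otimes x\|_{Z_t^{-1}}$. Play a maximizer of $f(W_tx)+b_t(x)$, where
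$$
b_t(x)=\sqrt{\beta_t}\,\big\|(\nabla\sigma(W_tx)r)\otimes x\big\|_{Z_t^{-1}}+\tfrac12\beta_th_t(x)^2 .
$$

**Rule I (inverse gap weighting).** Let $N_t=|\mathcal A_t|<\infty$ and $\alpha_t=\sqrt{N_tt/(S\gamma_t)}$. Let $\hat x$ maximize $f(W_tx)$, and put $\mathrm{gap}(x)=f(W_t\hat x)-f(W_tx)$. Play each $x\ne\hat x$ with probability $\pi_t(x)=1/(N_t+\alpha_t\,\mathrm{gap}(x))$. Play $\hat x$ with the remaining probability.

> **Algorithm 2: SEF-MLogB.** Input: $S$, $\delta$, and an integer $m\ge1$.
>
> Start with $\gamma=\lceil\ln(12/\delta)\rceil$, $w_1=0$ and an empty sketch. In round $t$:
>
> 1. Choose $x_t$ by the decision rule and observe $y_t$.
> 2. Set $g_t=(\sigma(W_tx_t)-e_{y_t})\otimes x_t$ and $u_t=g_t^\top Z_t^{-1}g_t$.
> 3. Set $w_{t+1}=w_t-\frac{\eta}{1+u_t}Z_t^{-1}g_t$.
> 4. Obtain $Z_{t+1}$ by inserting $g_t$ with Algorithm 1.
> 5. If the $u_i$ of the current epoch sum to at least $\gamma$, start a new epoch: double $\gamma$, recompute (3), set $w_{t+1}=0$ and empty the sketch.

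**Computational Complexity.** The space is $O(Kd\ell)$, which is $O(Kdm)$. Multiplying by $Z_t^{-1}$ takes time $O(Kd\ell)$. The SVD takes $O(Kd\ell^2)$ and occurs at most once per $\ell$ insertions. The amortized update time is thus $O(Kdm)$. Rule O costs $O(Kdm)$ per action, since each $C^\top(e_k\otimes x)$ costs $O(d\ell)$. Rule I costs $O(Kd)$ per action.

### 3.3 Regret Analysis

Fix a horizon $T$, which the algorithm need not know. Proofs are in Appendix B.

**Theorem 1 (Confidence Region).** *Under Assumption 1 and either rule, with probability at least $1-\delta$,*
$$
\|w_t-w_*\|_{Z_t}^2\le\beta_t=1400S^2\gamma_t\quad\text{for all }t,\qquad\text{and}\qquad\gamma_T\lesssim S+L\Lambda_T .
$$

The radius involves neither $\kappa$ nor $d$, and it has no multiplicative sketching factor.

**Theorem 2 (Multinomial Regret).** *Under Assumptions 1 and 2 and Rule O, with probability at least $1-\delta$,*
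$$
\mathrm{Regret}(T)\lesssim S^2L^{3/2}\,\Phi_T\sqrt{V_T}+\kappa S^4L^3\,\Phi_T^2 .
$$

To compare with (2), express both bounds through the FD error bound $\rho=\min_{0\le k<m}\tau_k/(m-k)$. Then $\Phi_T\le m+\sqrt{m\rho}$. On the other side, $\Delta\ln\Delta\ge\Delta-1$ gives $G_T\ge m+Kd\rho/\lambda$. At $\lambda=\tilde\Theta(Kd)$, the leading term therefore improves from at least
$$
(m+\rho)\sqrt T\qquad\text{to at most}\qquad(m+\sqrt{m\rho})\sqrt T,
$$
up to logarithms. If $\rho=T^a$ with $0<a<1$ and the other parameters are fixed, the exponent falls from $\frac12+a$ to $\frac12+\frac a2$.

Retuning $\lambda$ does not close the gap. The radius of He et al. contains $\lambda S^2$, so their proof gives at best $\sqrt{\lambda G_TT}\ge\sqrt{Kd(m+\rho)T}$. This exceeds our leading term by a factor of order $\sqrt{Kd/m}$.

**Remark 1 (Comparison on a common class).** The tail in (2) belongs to the Hessians at the iterates of EOFD-MLogB. Ours belongs to the Hessians at $W_*$ along our own trajectory. For a comparison independent of trajectories, suppose every feasible action sequence has $\tau_s(X_T)\le\tau$, and take $m=2Ks$. Both tails at rank $Ks$ are then at most $\tau$. The leading term of (2) yields at best $(Ks+\tau/(Ks))\sqrt T$, while that of Theorem 2 yields $(s\sqrt K+\sqrt\tau)\sqrt T$.

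**Corollary 1 (Adaptive Sketch Size).** *Take $m=Kd$. On the event of Theorem 2, the sketch has $O(S+L\Lambda_T)$ columns through round $T$, where $\Lambda_T$ is now minimized over all ranks. Moreover,*
$$
\mathrm{Regret}(T)=\tilde O\big(d\sqrt{KV_T}+\kappa Kd^2\big).
$$

This follows from $\ell\le4\gamma_T$ and the choice $s=d$ in (1). It answers the question of He et al. on adaptive sketch sizes. It also improves the unsketched $Kd\sqrt T$ rate of OFUL-MLogB by $\sqrt K$. That gain relies on the Frobenius bound on $W_*$ and holds up to powers of $S$ (Lemma 5).

**Proposition 1 (Variance at the Optimum and Binary Regret).** *In the setting of Theorem 2, suppose $r^\top\Sigma_tr\le v_t^*+\nu\,\mathrm{reg}_t$ for all $t$, with $v_t^*,\nu\ge0$. On the event of that theorem,*
$$
\mathrm{Regret}(T)=\tilde O\Big(\Phi_T\big(\textstyle\sum_tv^*_t\big)^{1/2}+(\kappa+\nu)\Phi_T^2\Big).
$$
*For $K=1$ and $r_1=1$, this gives $\tilde O(\Phi_T\sqrt{T/\kappa_*}+\kappa\Phi_T^2)$, where $1/\kappa_*$ is the average reward variance of the optimal actions.*

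For a fixed finite action set, the hypothesis holds with a finite $\nu$ and with $v_t^*$ the largest variance of an optimal action. Taking $m=Kd$ then recovers the leading rate of Boudart et al. (2025) without an exploration phase. The additive term scales as $Kd^2$ in place of their $K^2d^2$.

Theorem 2 is vacuous when the tail is of order $T$. For finite action sets, Rule I covers this case too.

**Theorem 3 (Finite Action Sets).** *Under Assumption 1 and Rule I, if $|\mathcal A_t|\le N$ for all $t$, then with probability at least $1-\delta$,*
$$
\mathrm{Regret}(T)\lesssim S\sqrt{LN\Lambda_TT}.
$$
*In particular, the regret is $\tilde O(\sqrt N\,T^{3/4})$ for every $m\ge1$.*

## 4 Lower Bounds

Let $K=1$ and $r_1=1$. Let $\mathcal E(s,\tau)$ be the class of instances that satisfy Assumptions 1 and 2 with $S=1$ and $\kappa=5$, and in which every feasible action sequence has $\tau_s(X_T)\le\tau$.

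**Theorem 4 (Optimality).** *Let $s\ge1$ and $\max\{s,\sqrt\tau\}\le\min\{d,\sqrt T\}$. Every algorithm, whatever its memory, has expected regret at least*

*(a) $(s+\sqrt\tau)\sqrt T/60$ on some instance of $\mathcal E(s,\tau)$;*

*(b) $\sqrt{(s+\sqrt\tau)T}/35$ on some instance of $\mathcal E(s,\tau)$ with two actions per round.*

On this class $F_T\preceq X_T$, so $m=s$ gives $\Phi_T\le\Lambda_T\le s+\sqrt\tau\le2\sqrt T$. With $\delta=1/T$, Theorems 2 and 3 match (a) and (b) up to logarithms, additive terms included.

## 5 Conclusion

Sketching gradients and tuning the regularizer to the observed potential gives dimension-free regret whose leading term depends on the square root of the spectral tail. It also lowers the time and space costs and selects the sketch size online.

Our lower bounds concern $K=1$, and we do not claim optimality in $K$, $S$ or $N$. For linear rewards and unrestricted computation, Jin (2026) obtains a better dependence on $N$. The constants in (3) were chosen to keep the proofs short, and we have not run experiments.

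## A Properties of Algorithm 1

We use three standard facts. First, $\tau_k(A)=\min_\Pi\operatorname{tr}((I-\Pi)A)$ over orthogonal projections $\Pi$ of rank at most $k$. Hence $\tau_k$ is monotone and superadditive on positive semidefinite matrices. Second, for $A\succeq0$ and $\mu>0$,
$$
\ln\det(I+A/\mu)\le k\ln(1+\|A\|/\mu)+\tau_k(A)/\mu. \tag{4}
$$
Third, concavity of $\ln\det$ gives, for $A\succ0$ and $D\succeq0$,
$$
\operatorname{tr}\big((A+D)^{-1}D\big)\le\ln\det(A+D)-\ln\det A\le\operatorname{tr}(A^{-1}D). \tag{5}
$$

**Lemma 1.** *Insert $g_1,\dots,g_t$ into an empty sketch. Let $M=\sum_ig_ig_i^\top$, let $B$ be the final $YY^\top$, and let $\rho$ be the sum of the values $\mu_\ell$ over all shrinking steps. For $k\le\ell/2$:*

*(i) $0\preceq M-B\preceq\rho I$, $\ \rho\le2\tau_k(M)/\ell$, and $\operatorname{tr}(M-B)\le2\tau_k(M)$.*

*(ii) $\sum_i\ln(1+u_i)\le k\ln(1+\|M\|/\lambda)+3\tau_k(M)/\lambda$.*

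*(iii) If $\sum_i\ln(1+u_i)\le\ell/2$, then $\rho\le3\lambda$.*

*Proof.* Write $Z_i^+=Z_i+g_ig_i^\top=Z_{i+1}+D_i$. Let $\rho_i$ be the value $\mu_\ell$ at step $i$, or $0$ if there is no shrinking. Then $0\preceq D_i\preceq\rho_iI$, $\operatorname{tr}D_i\ge\ell\rho_i$ and $\sum_iD_i=M-B$.

(i) This is the argument of Ghashami et al. The first claim follows by summation. Let $\Pi$ project onto the top $k$ eigenvectors of $M$. Then
$$
\ell\rho\le\operatorname{tr}(M-B)=\operatorname{tr}(\Pi(M-B))+\operatorname{tr}((I-\Pi)(M-B))\le k\rho+\tau_k(M).
$$
The other two claims follow from $k\le\ell/2$.

(ii) Let $\varepsilon_i=\ln\det Z_i^+-\ln\det Z_{i+1}$. By (5), $0\le\varepsilon_i\le\operatorname{tr}(D_i)/\lambda$. Since $\det Z_i^+=(1+u_i)\det Z_i$, for every $j\le t$,
$$
\sum_{i\le j}\ln(1+u_i)=\ln\det(Z_j^+/\lambda)+\sum_{i<j}\varepsilon_i=\ln\det(Z_{j+1}/\lambda)+\sum_{i\le j}\varepsilon_i. \tag{6}
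$$
Take $j=t$. Bound the last determinant using $B\preceq M$ and (4), and bound $\sum_i\varepsilon_i$ using (i).

(iii) By (6), $\ln\det(Z_j^+/\lambda)\le\ell/2$. So at most $\ell/2$ eigenvalues of $Z_j^+$ exceed $3\lambda$. If $\rho_j>0$, each of its top $\ell$ eigenvalues decreases by $\rho_j$, and at least $\ell/2$ of them are at most $3\lambda$. Thus $\varepsilon_j\ge\ell\rho_j/(6\lambda)$. By (6) again, $\ell\rho/(6\lambda)\le\sum_j\varepsilon_j\le\ell/2$. ∎

## B Theorems in Sections 3 and 4

### B.1 Preliminary

Let $\mathbb E_t$ denote expectation given the history up to and including $x_t$. The epoch containing round $t$ is determined before that round. Martingale inequalities therefore apply within an epoch after multiplying the increments by its indicator.

We have $\|g_t\|^2\le2$, $\operatorname{tr}H_t\le1$ and $u_t\le2/\lambda\le1$. In every epoch,
$$
\sum u_t\le\gamma+1\le2\gamma. \tag{7}
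$$
A completed epoch lasts at least $\gamma$ rounds. So $O(L)$ epochs start by time $T$, and their budgets sum to at most $2\gamma_T$.

Call a statement *typical* if it fails in the epoch with budget $\gamma$ with probability at most $e^{-\gamma}$. A typical statement holds in all epochs except with probability $\sum_{j\ge0}e^{-2^j\gamma_1}\le2e^{-\gamma_1}\le\delta/6$.

**Lemma 2.** *Let $G_t$ be adapted $n\times n$ matrices with $0\preceq G_t\preceq I$, and let $\bar G_t$ be their conditional means given the past. For $a>0$, each of the following holds for all $t$ simultaneously with probability at least $1-e^{-a}$:*

*(i) $\sum_{i\le t}\bar G_i\preceq2\sum_{i\le t}G_i+2(a+\ln n)I$;*

*(ii) when $n=1$, $\sum_{i\le t}G_i\le2\sum_{i\le t}\bar G_i+a$.*

*Proof.* We use the following consequence of Lieb's theorem (Tropp, 2011). For a fixed symmetric $A$ and a random symmetric $G$,
$$
\mathbb E\operatorname{tr}e^{A+G}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^G).
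$$
Since $e^{-G_t}\preceq I-G_t/2$, the logarithm of its conditional mean is at most $-\bar G_t/2$. So $\operatorname{tr}\exp\sum_{i\le t}(\bar G_i/2-G_i)$ is a supermartingale starting at $n$. Ville's inequality gives (i).

For (ii), $e^x\le1+2x$ on $[0,1]$ shows that $\exp\sum_{i\le t}(G_i-2\bar G_i)$ is a supermartingale. ∎

**Lemma 3.** *Let $z=z_*+\zeta$ and $J=\langle\sigma(z)-\sigma(z_*),\zeta\rangle$. Let $b>0$ satisfy $b\ge\max_{0\le i,j\le K}|\zeta_i-\zeta_j|$.*

*(i) If $y$ has logits $z_*$, then $\xi=\langle\sigma(z)-e_y,\zeta\rangle$ satisfies $|\xi|\le b$, $\mathbb E\xi=J$ and $\mathbb E\xi^2\le(1+2b)J$.*

*(ii) $\|\sigma(z)-\sigma(z_*)\|_1^2\le J$.*

*(iii) $|f(z_*)-f(z)+r^\top\nabla\sigma(z)\zeta|\le\frac12\|\zeta\|_\infty^2$ and $\|(\nabla\sigma(z)-\nabla\sigma(z_*))r\|_1\le\|\zeta\|_\infty$.*

*Proof.* (i) Let $\psi(\theta)=\ln\mathbb Ee^{\theta\zeta_y}$. Its first three derivatives are the mean, variance and third central moment of $\zeta_y$ under logits $z_*+\theta\zeta$. Hence $|\psi'''|\le b\psi''$, and
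$$
b\ge J=\int_0^1\psi''\ge\psi''(0)\frac{1-e^{-b}}b\ge\frac{\psi''(0)}{1+b}.
$$
Now $\xi=\psi'(1)-\zeta_y$. So $|\xi|\le b$, $\mathbb E\xi=J$, and $\mathbb E\xi^2=\psi''(0)+J^2\le(1+2b)J$.

(ii) $J$ is the sum of the two Kullback–Leibler divergences between the outcome laws. Apply Pinsker's inequality to each.

(iii) For $a\in\mathbb R^K$, $a^\top\nabla\sigma(z_*+\theta\zeta)r$ is the covariance of $a_y$ and $r_y$. Its derivative in $\theta$ is the mixed third central moment of $a_y$, $r_y$ and $\zeta_y$. The reward $r_y$ is within $1$ of its mean, so Cauchy–Schwarz bounds this moment in absolute value by $\|a\|_\infty\|\zeta\|_\infty$. Taking $a=\zeta$ and using Taylor's theorem gives the first claim. Integrating in $\theta$ and maximizing over $\|a\|_\infty\le1$ gives the second. ∎

Let $J_t$ be the value of $J$ for $z=W_tx_t$ and $z_*=W_*x_t$. With $\bar g_t=\mathbb E_tg_t$, Lemma 3(ii) gives
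$$
\mathbb E_t[g_tg_t^\top]=H_t+\bar g_t\bar g_t^\top,\qquad\|\bar g_t\|^2\le J_t. \tag{8}
$$
Let $M_T=\sum_{t\le T}g_tg_t^\top$. Using the projection $I_K\otimes\Pi$, with $\Pi$ optimal for $\tau_s(X_T)$, we get
$$
\tau_{Ks}(M_T)\le2\tau_s(X_T). \tag{9}
$$
The same holds for sums over any subset of rounds.

### B.2 Proofs of the Theorems

**Proof of Theorem 1.**

*The radius.* Fix an epoch. Let $v_t=w_t-w_*$, $\xi_t=\langle g_t,v_t\rangle$ and $U_t=\xi_t^2-2\eta\xi_t$. Here $v_{t+1}$ and $Z_{t+1}$ denote the values before any restart. The update is $v_{t+1}=v_t-\eta(Z_t+g_tg_t^\top)^{-1}g_t$, and $Z_{t+1}\preceq Z_t+g_tg_t^\top$. Expanding the square gives
$$
\|v_{t+1}\|_{Z_{t+1}}^2\le\|v_t\|_{Z_t}^2+U_t+\eta^2u_t. \tag{10}
$$

Let $\chi_t$ indicate that $t$ is in the epoch and $\|v_t\|\le\sqrt2S$. When $\chi_t=1$, the vector $\zeta=(W_t-W_*)x_t$ has Euclidean norm at most $\sqrt2S$. So Lemma 3(i) applies with $b=2S$ and gives $\mathbb E_t\xi_t^2\le5SJ_t$. Since $\eta=10S$,
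$$
|U_t|\le22S|\xi_t|\le44S^2,\qquad\mathbb E_tU_t\le-15SJ_t,\qquad\mathbb E_tU_t^2\le484S^2\cdot5SJ_t .
$$
Take $\theta=1/(484S^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb E_te^{\theta U_t}\le1-10\theta SJ_t\le e^{-\theta\eta J_t}.
$$
By Ville's inequality, it is typical that
$$
\sum_{i\le t}\chi_i(U_i+\eta J_i)\le484S^2\gamma\quad\text{for all }t .
$$

Assume this event. In the first round of the epoch, $\|v\|_Z^2\le\lambda S^2$ and $\chi=1$. Suppose $\chi_i=1$ in the epoch through round $t$. Summing (10) over these rounds and using (7),
$$
\|v_{t+1}\|_{Z_{t+1}}^2+\eta\sum_iJ_i\le\lambda S^2+484S^2\gamma+200S^2\gamma\le2\lambda S^2=\beta .
$$
As $Z_{t+1}\succeq\lambda I$ and $J_i\ge0$, we get $\|v_{t+1}\|\le\sqrt2S$, and the induction continues. This proves the confidence bound. It also shows that in every epoch
$$
\sum J_t\le\beta/\eta=140S\gamma. \tag{11}
$$

*The budget.* We claim that, deterministically,
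$$
\gamma_T\lesssim kL+\sqrt{\tau_k(M_T)}\qquad(1\le k\le2m). \tag{12}
$$
This is clear if $T$ lies in the first epoch. Otherwise the epoch with budget $\gamma=\gamma_T/2$ has been completed. If $k>2\gamma$, the claim is again clear. If $k\le2\gamma$, then $k\le\ell/2$ in that epoch. Lemma 1(ii) and the monotonicity of $\tau_k$ give
$$
\gamma\le\sum u_t\le2\sum\ln(1+u_t)\le2kL+\frac{6\tau_k(M_T)}{700\gamma}.
$$
Solving for $\gamma$ proves (12).

By Lemma 4 below and (11), outside a further event of probability $\delta/2$,
$$
\tau_{2k}(M_T)\lesssim L\big(k+\tau_k(F_T)\big)+S\gamma_T\qquad\text{for all }k\ge1 .
$$
Apply (12) at rank $2k$, where $k$ attains $\Lambda_T$. This gives $\gamma_T\lesssim L\Lambda_T+\sqrt{S\gamma_T}$, and hence $\gamma_T\lesssim S+L\Lambda_T$. The total failure probability is at most $2\delta/3$. ∎

Each of the next two proofs works on this event and uses two more typical statements. Each therefore fails with probability at most $\delta$.

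**Proof of Theorem 2.**

*Step 1: reduction to a potential.* For $x\in\mathcal A_t$ and $\zeta=(W_t-W_*)x$, Theorem 1 gives $\|\zeta\|_\infty\le\sqrt{\beta_t}\,h_t(x)$. By Lemma 3(iii) and Cauchy–Schwarz, $|f(W_*x)-f(W_tx)|\le b_t(x)$. Optimism then gives $\mathrm{reg}_t\le2b_t(x_t)$.

For any $a\in\mathbb R^K$ we have $\|a\otimes x\|_{Z_t^{-1}}\le\|a\|_1h_t(x)$. The second part of Lemma 3(iii) therefore yields
$$
\mathrm{reg}_t\le2\sqrt{\beta_t}\,\|(\Sigma_tr)\otimes x_t\|_{Z_t^{-1}}+3\beta_th_t(x_t)^2 .
$$
Let $a_t$ be the least number with $H_t\preceq a_tZ_t$. Then $\|(\Sigma_t^{1/2}q)\otimes x_t\|^2_{Z_t^{-1}}\le a_t\|q\|^2$ for all $q\in\mathbb R^K$. Take $q=\Sigma_t^{1/2}r$ for the first term and $q=\Sigma_t^{-1/2}e_k$ for the second. This gives
$$
\mathrm{reg}_t\le2\sqrt{\beta_ta_t\,r^\top\Sigma_tr}+3\kappa\beta_ta_t .
$$
By Cauchy–Schwarz,
$$
\mathrm{Regret}(T)\le2\sqrt{QV_T}+3\kappa Q,\qquad Q=\sum_{t\le T}\beta_ta_t. \tag{13}
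$$
It remains to prove $Q\lesssim S^4L^3\Phi_T^2$.

*Step 2: the Hessian tail.* By (8), $a_t\le\operatorname{tr}(Z_t^{-1}H_t)\le\mathbb E_tu_t$. By Lemma 2(i) with $n=1$ and by (7), it is typical that $\sum a_t\le6\gamma$ within an epoch. Summing over epochs,
$$
Q\lesssim S^2\gamma_T^2\lesssim S^4L^2\Lambda_T^2 .
$$

*Step 3: the design tail.* Fix $1\le s\le m/K$ and an epoch, truncated at time $T$. Let $F_t'$ and $M_t'$ be the sums of $H_i$ and $g_ig_i^\top$ over its rounds $i\le t$. Let $X'$ be its design matrix and $\rho$ its total shrinkage.

Apply Lemma 2(i) to $g_tg_t^\top/2$. We may take $n=KT$. Indeed, the coordinates of $x_t$ in the Gram–Schmidt basis of $x_1,x_2,\dots$ lie in $\mathbb R^T$ and are known before $y_t$ is drawn. This change of coordinates is an isometry on the span of the actions. By (8), it is then typical that
$$
F_t'\preceq2M_t'+4(\gamma+L)I\qquad\text{for all }t\le T .
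$$
Write $Z_t=\lambda I+B_t$ and $\mu=\lambda+2\rho+4L$. Lemma 1(i) gives $M'_{t-1}\preceq B_t+\rho I$. Also $H_t\preceq I$ and $4\gamma+1\le\lambda$. Hence $F_t'\preceq2B_t+\mu I$, and
$$
\mu I+F_t'\preceq2(\mu I+B_t)\preceq\frac{2\mu}\lambda Z_t .
$$
Lemma 5 below is deterministic, so it applies with this random $\mu$. Since $\beta=2\lambda S^2$, it gives
$$
\beta\sum_{t\text{ in the epoch}}a_t\lesssim S^4sL\mu+S^2\tau_s(X'). \tag{14}
$$

Next we bound $\rho$. If $\gamma\le m$, then $\ell=4\gamma$, and (7) with Lemma 1(iii) gives $\rho\le3\lambda$. Otherwise $\ell=4m\ge4Ks$, and Lemma 1(i) with (9) gives $\rho\le\tau_s(X')/s$. In both cases $\mu\lesssim\gamma+L+\tau_s(X')/s$.

Put $\tau=\tau_s(X_T)$. Sum (14) over the $O(L)$ epochs, using the superadditivity of $\tau_s$:
$$
Q\lesssim S^4L\,(s\gamma_T+sL^2+\tau).
$$
By (9) and (12), $\gamma_T\lesssim KsL+\sqrt\tau$. Since $s\sqrt\tau\le s^2+\tau$, we obtain $Q\lesssim S^4L^3(Ks^2+\tau)$. The typical statement does not depend on $s$, so we may minimize over $s$. Together with Step 2, this proves the bound on $Q$. ∎

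**Proof of Proposition 1.** We use the self-bounding argument of Abeille et al. (2021). Write $R=\mathrm{Regret}(T)$ and $V^*=\sum_tv_t^*$. By (13),
$$
R\le2\sqrt{QV^*}+2\sqrt{Q\nu R}+3\kappa Q\le2\sqrt{QV^*}+R/2+(2\nu+3\kappa)Q .
$$
Rearrange and insert the bound on $Q$. For $K=1$, the variance $p(1-p)$ is $1$-Lipschitz in the mean $p$, so $\nu=1$ is admissible. ∎

**Proof of Theorem 3.** We first recall the one-round argument of Foster and Rakhlin (2020). Let $\epsilon(x)=f(W_*x)-f(W_tx)$, let $x^*$ be optimal, and let $\mathbb E_\pi$ average over $x_t\sim\pi_t$. Then
$$
\mathrm{reg}_t=\mathrm{gap}(x_t)-\epsilon(x_t)+\epsilon(x^*)-\mathrm{gap}(x^*).
$$
Since $\pi_t(\hat x)\ge1/N_t$, we have $1/\pi_t(x)\le N_t+\alpha_t\,\mathrm{gap}(x)$ for every $x$. The definition of $\pi_t$ and the AM–GM inequality give
$$
\mathbb E_\pi\mathrm{gap}\le\frac{N_t-1}{\alpha_t},\qquad-\mathbb E_\pi\epsilon\le\frac1{\alpha_t}+\frac{\alpha_t}4\mathbb E_\pi\epsilon^2,
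$$
$$
\epsilon(x^*)\le\frac1{\alpha_t\pi_t(x^*)}+\frac{\alpha_t}4\pi_t(x^*)\epsilon(x^*)^2\le\frac{N_t}{\alpha_t}+\mathrm{gap}(x^*)+\frac{\alpha_t}4\mathbb E_\pi\epsilon^2 .
$$
Hence $\mathbb E_\pi\mathrm{reg}_t\le2N_t/\alpha_t+(\alpha_t/2)\mathbb E_\pi\epsilon^2$.

Now apply Lemma 2, conditioning just before $x_t$ is drawn. We have $\epsilon(x_t)^2\le\min\{1,J_t\}$ by Lemma 3(ii). By Lemma 2(i) and (11), within an epoch
$$
\sum\mathbb E_\pi\epsilon^2\le2\sum\epsilon(x_t)^2+2\gamma\le282S\gamma,
$$
where the first inequality is typical. Also $N_t/\alpha_t\le\sqrt{NS\gamma/t}$ and $\alpha_t\le\sqrt{NT/(S\gamma)}$. So the rounds of the epoch up to $T$ satisfy $\sum\mathbb E_\pi\mathrm{reg}_t\le145\sqrt{NS\gamma T}$.

By Lemma 2(ii), it is typical that the realized regret in the epoch is at most $2\sum\mathbb E_\pi\mathrm{reg}_t+\gamma$. Summing over epochs gives $\mathrm{Regret}(T)\lesssim\sqrt{NS\gamma_TT}+\gamma_T$. The last term may be dropped, because the regret is at most $T$ and $\min\{\gamma_T,T\}\le\sqrt{\gamma_TT}$. Theorem 1 now gives the first claim. The second follows from $\Lambda_T\le1+\sqrt{\operatorname{tr}F_T}\le1+\sqrt T$. ∎

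**Proof of Theorem 4.** We rescale the standard hypercube construction (see Lattimore and Szepesvári, 2020, Chapter 24).

Let $n=\max\{s,\lfloor\sqrt\tau\rfloor\}$, so that $(s+\sqrt\tau)/3\le n\le\min\{d,\sqrt T\}$. Work in the first $n$ coordinates. Draw $\omega$ uniformly from $\{\pm1\}^n$ and set $w_*=\omega/(2\sqrt n)$.

All actions below have norm $n/\sqrt T\le1$. The logits thus lie in $[-\frac12,\frac12]$, where $\sigma'\ge1/5$. Every $X_T$ has rank at most $n$ and trace $n^2$. Either $n=s$ or $n^2\le\tau$, so $\tau_s(X_T)\le\tau$. The instances therefore belong to $\mathcal E(s,\tau)$.

Two Bernoulli laws whose logits differ by $a$ have divergence at most $a^2/8$. Suppose that flipping $\omega_i$ changes the law of the history by divergence at most $1/4$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Any sign chosen by the learner consequently differs from $\omega_i$ with probability at least $1/4$.

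(a) Take $\mathcal A_t=\sqrt{n/T}\,\{\pm1\}^n$. Flipping $\omega_i$ changes each logit by $1/\sqrt T$, so the divergence is at most $1/8$. Each wrong sign in $x_t$ costs at least $1/(5\sqrt T)$. The expected regret, averaged over $\omega$, is at least $n\sqrt T/20$.

(b) Take $\mathcal A_t=\{\pm(n/\sqrt T)e_{i(t)}\}$, where $i(t)$ cycles through $1,\dots,n$. Flipping $\omega_i$ changes the logit by $\sqrt{n/T}$ in at most $2T/n$ rounds, so the divergence is at most $1/4$. Each wrong choice costs at least $\frac15\sqrt{n/T}$. The averaged expected regret is at least $\sqrt{nT}/20$.

In each case some $\omega$ has regret at least the average. Substituting $n\ge(s+\sqrt\tau)/3$ finishes the proof. ∎

### B.3 Useful Lemmas

The next lemma transfers a tail bound from the Hessian to the gradients. The leading eigenspace of $F_T$ depends on the observed outcomes, so the proof uses a predictable, decreasing sequence of matrices in its place.

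**Lemma 4.** *With probability at least $1-\delta/2$, for all $k\ge1$,*
$$
\tau_{2k}(M_T)\lesssim L\big(k+\tau_k(F_T)\big)+\sum_{t\le T}J_t .
$$

*Proof.* For $\mu\in\{1,2,4,\dots\}$, let $P_t=\mu(\mu I+F_t)^{-1}$. This matrix is determined before $y_t$ is drawn, and $0\preceq P_T\preceq P_t\preceq I$.

Apply Lemma 2(ii) to $g_t^\top P_tg_t/2$ with $a=\ln(4\mu/\delta)$. The failure probabilities sum over $\mu$ to $\delta/2$. Outside these failures, (8) gives, for all $\mu$,
$$
\operatorname{tr}(P_TM_T)\le\sum_tg_t^\top P_tg_t\le2\sum_t\operatorname{tr}(P_tH_t)+2\sum_tJ_t+2\ln(4\mu/\delta).
$$
By (5) and (4),
$$
\sum_t\operatorname{tr}(P_tH_t)\le\mu\ln\det(I+F_T/\mu)\le\mu kL+\tau_k(F_T).
$$

Given $k$, choose the least $\mu$ in the grid with $\mu\ge\tau_k(F_T)/k$. Then $\mu k\le2(k+\tau_k(F_T))$ and $\mu\le2T$. At most $2k$ eigenvalues of $F_T$ exceed $\mu$. So $P_T\succeq\frac12(I-\Pi)$ for a projection $\Pi$ of rank at most $2k$. It follows that $\tau_{2k}(M_T)\le2\operatorname{tr}(P_TM_T)$, which proves the claim. ∎

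The last lemma is an elliptical potential bound with no factor $K$. It holds because all but $S^2$ of the outcomes have comparable probabilities, whatever the action.

**Lemma 5.** *Take any sequence of at most $T$ actions in the unit ball, with design matrix $X$, Hessians $H_t$ and partial sums $F_t$. For $\mu\ge1$, let $c_t$ be the least number with $H_t\preceq c_t(\mu I+F_t)$. Then for all $s\ge1$,*
$$
\sum_tc_t\le2e^4\big(S^2sL+\tau_s(X)/\mu\big).
$$

*Proof.* Call an outcome $k\ge1$ heavy if row $k$ of $W_*$ has norm greater than $1$. There are at most $S^2$ heavy outcomes. Let $\mathcal L$ be the set of all other outcomes, including $0$.

Let $p_t$ be the outcome law in round $t$. Obtain $\tilde p_t$ from it by spreading the mass $p_t(\mathcal L)$ uniformly over $\mathcal L$. Logits in $\mathcal L$ lie in $[-1,1]$, so $e^{-2}\tilde p_t\le p_t\le e^2\tilde p_t$. Since $\operatorname{Var}\zeta_y=\min_c\mathbb E(\zeta_y-c)^2$, the covariance $\tilde\Sigma_t$ of $e_y$ under $\tilde p_t$ satisfies
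$$
e^{-2}\tilde\Sigma_t\preceq\Sigma_t\preceq e^2\tilde\Sigma_t. \tag{15}
$$
Define $\tilde H_t$ and $\tilde F_t$ from $\tilde\Sigma_t$ in the same way as $H_t$ and $F_t$.

Let $\bar e$ and $\Sigma_{\mathcal L}\preceq I$ be the mean and covariance of $e_y$ for $y$ uniform on $\mathcal L$. By the law of total covariance,
$$
\tilde\Sigma_t=\Sigma_t'+p_t(\mathcal L)\,\Sigma_{\mathcal L}.
$$
Here $\Sigma_t'$ is the covariance of the vector that equals $e_y$ for heavy $y$ and $\bar e$ otherwise. It has trace at most $1$. Its range lies in the fixed space $\mathcal U=\operatorname{span}\{e_k-\bar e:k\text{ heavy}\}$, which has dimension at most $S^2$.

For any sequence $A_t\succeq0$ with partial sums $\bar A_t$, put $c_t(A)=\operatorname{tr}((\mu I+\bar A_t)^{-1}A_t)$. Then
$$
A_t\preceq c_t(A)(\mu I+\bar A_t),\qquad\sum_tc_t(A)\le\ln\det\Big(I+\sum_tA_t/\mu\Big),
$$
where the second inequality follows from (5). We apply this twice.

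First take $A_t'=\Sigma_t'\otimes x_tx_t^\top$. Let $\Pi$ project onto the top $s$ eigenvectors of $X$. The projection $\Pi_{\mathcal U}\otimes\Pi$ has rank at most $S^2s$, and the trace of $\sum_tA_t'$ outside its range is at most $\tau_s(X)$. So (4) gives
$$
\sum_tc_t(A')\le S^2sL+\tau_s(X)/\mu .
$$
Next take the $d\times d$ matrices $A_t''=p_t(\mathcal L)x_tx_t^\top$. Their sum is at most $X$, so
$$
\sum_tc_t(A'')\le sL+\tau_s(X)/\mu .
$$

Tensor the inequality for $A_t''$ with $\Sigma_{\mathcal L}\preceq I$, and add the inequality for $A_t'$. This gives
$$
\tilde H_t=A_t'+\Sigma_{\mathcal L}\otimes A_t''\preceq\big(c_t(A')+c_t(A'')\big)(\mu I+\tilde F_t).
$$
By (15), $c_t\le e^4(c_t(A')+c_t(A''))$. Summing over $t$ and using $S\ge1$ completes the proof. ∎
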